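# Linear Large Margin Classification With Ramp Loss Is Hard to Approximate Even When All Local Minima Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with ramp loss are trained by local search, because global minimization is NP-hard. The success of local search is commonly explained by the absence of bad local minima. This article shows that this property does not make training tractable. We consider the basic margin bound over linear hypotheses of bounded norm. For every constant $c\ge2$, we construct samples on which every local minimum, and every fixed point of the concave-convex procedure, is within a factor $1+1/c$ of the global minimum, while finding any hypothesis within a factor $c$ of it is PLS-hard. The inputs are polynomially bounded integers, and the minimum is bounded away from zero by a constant depending only on $c$. For the ramp loss support vector machine we obtain a separation by an additive constant. In that case the assumption that PLS is intractable is necessary as well as sufficient.

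## 1 INTRODUCTION

Many learning algorithms search locally on a non-convex objective. Let us consider binary classification from a sample $S=\{(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell)\}$ with labels $y_i\in\{-1,1\}$ and linear hypotheses $\boldsymbol x\mapsto\langle\boldsymbol w,\boldsymbol x\rangle$. A margin bound controls the risk by the empirical ramp loss plus a complexity term. Maibing and Igel (2015) proved that minimizing such a bound exactly is NP-hard, and suggested that hardness results of this kind justify the use of local heuristics. Ramp loss classifiers are indeed trained locally (Collobert et al., 2006; Wu and Liu, 2007; Huang et al., 2014), usually by the concave-convex procedure (CCCP; Yuille and Rangarajan, 2003).

The standard way to support such a heuristic is to show that its local minima are good (Mei et al., 2018; Ma, 2021). This raises a basic question: *if every local minimum of the margin bound is nearly optimal, can a hypothesis with a good bound be computed efficiently?* We show that the answer is no, unless every problem in the local search class PLS (Johnson et al., 1988) can be solved in polynomial time. The conclusion holds for all algorithms, and even if we accept a bound that is larger than that of the worst local minimum by any constant factor.

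Three lines of earlier work are related.

- Inapproximability results for halfspaces (Arora et al., 1997; Guruswami and Raghavendra, 2009) give large gaps, but they do not control the local minima of the hard instances.
- Hardness results for stationary points and local minima (Fearnley et al., 2023, 2025; Kontogiannis et al., 2026; Ahmadi and Hall, 2026) concern locating such a point. Our question is about attaining its value. For combinatorial problems, approximating the value of the worst local optimum was studied by Klauck (1996).
- Kornowski et al. (2024) prove an oracle lower bound for local algorithms on Lipschitz functions whose near-stationary points are all global minima. Furman et al. (2026) show for tree tensor networks that hard targets can coexist with a loss whose minimum-norm local minima are global.

To our knowledge, no earlier result combines nearly optimal local minima with hardness of approximation for an explicitly given linear classification problem.

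Our construction has three parts. A *network* solves a PLS instance at every local minimum, but has almost no influence on the objective. A *register* uses a probabilistically checkable proof (PCP) to amplify this solution to constant strength. A family of *tests* creates the gap, and the register removes the barriers that would otherwise give the tests bad local minima.

Gates with geometrically decreasing weights go back to Krentel (1989) and Schäffer and Yannakakis (1991). The layout of our network is related to the downward self-reducibility of PLS (Harsha et al., 2023). The tests use the lifting of Sherali and Adams (1990), and we decode them by conditioning, as in Barak et al. (2011) and Raghavendra and Tan (2012).

Section 2 states the main result. It is proven in section 3 and examined quantitatively in section 4.

## 2 MAIN RESULT

Let $\Phi(t)=\min(1,\max(0,1-t))$ be the ramp function. For a fixed rational target margin $\rho>0$, the empirical margin error is
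$$R_S(\boldsymbol w)=\frac1\ell\sum_{i=1}^\ell\Phi\big(y_i\langle\boldsymbol w,\boldsymbol x_i\rangle/\rho\big).$$
Let $H_\lambda=\{\boldsymbol w:\|\boldsymbol w\|\le\lambda\}$ and $r=(\sum_i\|\boldsymbol x_i\|^2)^{1/2}$. For an i.i.d. sample, with probability at least $1-\delta$, the risk of every $\boldsymbol w\in H_\lambda$ is at most $F(\boldsymbol w)+3\sqrt{\log(2/\delta)/(2\ell)}$, where
$$F(\boldsymbol w)=R_S(\boldsymbol w)+\frac{2\lambda r}{\ell\rho}$$
(Mohri et al., 2012, Corollary 5.1). Minimizing $F$ over $H_\lambda$ is the problem *Min-MB-Linear* of Maibing and Igel (2015). The *ramp loss SVM* minimizes, without constraints,
$$J(\boldsymbol w)=R_S(\boldsymbol w)+\tfrac\eta2\|\boldsymbol w\|^2 .$$

**Definition 2.1** (CCCP point)**.** Given $\boldsymbol w$, replace $\Phi(t)$ by $\max(1,t)$ for every example with $y_i\langle\boldsymbol w,\boldsymbol x_i\rangle<0$, and by $\max(0,1-t)$ for all other examples. This gives a convex majorant of the objective that is exact at $\boldsymbol w$. We call $\boldsymbol w$ a *CCCP point* if it minimizes this majorant over the feasible set.

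These are the fixed points of CCCP. Every local minimum, strict or not, is a local minimum of its majorant and therefore a CCCP point.

**Definition 2.2** (LocalOpt)**.** An instance $I$ consists of circuits for a map $\mathrm{succ}$ on bit strings of a given length and for a non-negative integer function $\mathrm{val}$. A solution is a string $\zeta$ with $\mathrm{val}(\mathrm{succ}(\zeta))\le\mathrm{val}(\zeta)$.

PLS is the class of search problems that reduce to LocalOpt in polynomial time. Our main result is the following.

**Theorem 2.3.** *For every integer $c\ge2$ there is a number $\beta$ with $c^{-O(1)}\le\beta\le1/(4c)$ for which the following holds. From a LocalOpt instance $I$ one can compute, in time $|I|^{O(\log c)}$, rationals $\lambda,\eta>0$ and a sample $S$ with integer inputs of magnitude $|I|^{O(\log c)}$ such that:*

*(a) $F\ge\beta$ on $H_\lambda$, and $F(\boldsymbol w)\le(1+1/c)\beta$ at every CCCP point, in particular at every local minimum.*

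*(b) From any rational $\boldsymbol w\in H_\lambda$ with $F(\boldsymbol w)\le2c\beta$, a solution of $I$ can be computed in time polynomial in $|I|^{\log c}$ and the size of $\boldsymbol w$.*

*Both statements also hold for the ramp loss SVM, with $J-\frac13$ in place of $F$ and the whole space in place of $H_\lambda$.*

Call an instance of Min-MB-Linear *$c$-benign* if all its CCCP points are within a factor $1+1/c$ of the minimum.

**Corollary 2.4.**

*(i) For every constant $c\ge2$, it is PLS-hard to solve $c$-benign instances within a factor $c$.*

*(ii) Let $0<\delta<1$ and $c=2^{(\log_2\ell)^{1-\delta}}$. No polynomial-time algorithm solves $c$-benign instances within a factor $c$, unless all of PLS can be solved in quasi-polynomial time.*

*(iii) Fix an integer $c\ge2$, and consider ramp loss SVMs whose CCCP points all satisfy $J\le\min J+\beta/c$. A point with $J\le\min J+c\beta$ can be found in polynomial time on these instances if and only if all of PLS can be solved in polynomial time.*

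## 3 REDUCTION OF LOCALOPT TO MIN-MB-LINEAR

We first encode the solutions of $I$ in a Max-E2-Sat instance and build the network. We then define the instance transformation and the solution transformation, and finally analyze all CCCP points.

### 3.1 LocalOpt and Max-E2-Sat

We rely on PCPs of proximity with an efficient prover.

**Theorem 3.1** (Ben-Sasson et al., 2006; for this form see Chen and Williams, 2019)**.** *For every $\delta>0$ there are $\gamma'>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas over the inputs of the circuit and auxiliary variables, with two properties. For an accepted input, auxiliary values satisfying all clauses can be computed in polynomial time. If an input differs from every accepted input in more than a $\delta$ fraction of its bits, then all auxiliary values violate at least a $\gamma'$ fraction of the clauses.*

We write $\mathrm{sat}(\sigma)$ for the number of clauses satisfied by an assignment $\sigma$. Constant-depth circuits may have unbounded fan-in.

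**Lemma 3.2.** There is an absolute constant $0<\gamma<1/2$ such that the following can be computed from $I$ in polynomial time:

- a list $K$ of $m$ clauses over $\nu_1,\dots,\nu_n$, each with two literals on different variables and with every variable occurring, and an integer $\kappa\in[m/2,m]$;
- constant-depth circuits on bit strings $X$ for two predicates *valid* and *final*, a map $\mathrm{next}$, and a non-negative integer function $U$;
- a valid string $X_0$.

They have these properties.

1. From any $\sigma$ with $\mathrm{sat}(\sigma)\ge\kappa-\gamma m$, a solution of $I$ can be computed in polynomial time.
2. If $X$ is valid but not final, then $\mathrm{next}(X)$ is valid and $U(\mathrm{next}(X))\ge U(X)+1$.
3. If $X$ is final, then it is valid, $\mathrm{next}(X)=X$, and $n$ fixed positions of $X$ hold an assignment with $\mathrm{sat}\ge\kappa$.

*Proof.* Take a code that is efficiently encodable and efficiently decodable from a constant fraction $\delta$ of errors (Spielman, 1996). Apply Theorem 3.1 to a circuit accepting exactly the encodings of solutions of $I$.

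Pad short clauses with fresh variables, apply the gadget of Garey et al. (1974), and pad its unit clauses. Each 3-clause becomes 14 clauses with two literals. The best choice of the fresh variables satisfies 11 of them if the 3-clause is satisfied, and at most 10 otherwise. Put $\kappa=11m/14$. Property 1 holds for small $\gamma$, and each solution of $I$ yields in polynomial time an assignment with $\mathrm{sat}=\kappa$.

Now take a circuit with $G$ topologically ordered gates of fan-in two that computes the following from $\zeta$: $\mathrm{val}(\zeta)$, $\mathrm{succ}(\zeta)$, whether $\zeta$ is a solution, and if so the assignment just described. A string $X=(\zeta,\boldsymbol g,\boldsymbol g')$ is valid if $\boldsymbol g$ lists the gate values on input $\zeta$. It is final if in addition $\boldsymbol g$ reports a solution.

Let $j(X)$ be the length of the longest prefix of $\boldsymbol g'$ whose bits obey their gates on input $\mathrm{succ}(\zeta)$. Let $U(X)=2^{\lceil\log_2(G+1)\rceil}\mathrm{val}(\zeta)+j(X)$. On non-final strings, $\mathrm{next}$ flips bit $j(X)+1$ of $\boldsymbol g'$ if $j(X)<G$. Otherwise it replaces $(\zeta,\boldsymbol g)$ by $(\mathrm{succ}(\zeta),\boldsymbol g')$.

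Since $\mathrm{val}(\zeta)$ and $\mathrm{succ}(\zeta)$ can be read from $\boldsymbol g$, all these functions have constant depth. Properties 2 and 3 follow. For $X_0$, evaluate the circuit on any $\zeta$. □

### 3.2 The network

A *network* has two kinds of nodes: *variables* $v\in[0,1]$ and *switches* $e\in\{0,1\}$. Its payoff is
$$h_0(\boldsymbol v)+\sum_e e\,h_e(\boldsymbol v)$$
with affine functions $h_0,h_e$. The payoff is given as a sum of monomials, each with a coefficient of the form (integer)$\cdot\varepsilon^a$. We call $a$ the *level* of the monomial. Here $\varepsilon=1/B$ for an integer $B$ that exceeds the sum of the absolute values of these integers. Thus a non-zero integer multiple of $\varepsilon^a$ outweighs all monomials of larger level together.

The *field* of a node is the partial derivative of the payoff with respect to it. A state is *stable* if variables with positive field equal 1, variables with negative field equal 0, and a switch equals 1 exactly when its field is non-negative.

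**Lemma 3.3.** There is an absolute constant $D$ such that, with $a_j=D+5+3j$, one can compute in polynomial time a network with the following properties. Its integers and levels do not depend on $B$, and all levels are at least $a_1$.

1. Each variable belongs to a *slot* $j\in\{1,\dots,N\}$ and occurs only at levels in $[a_j,a_j+D]$.
2. In every stable state, $n$ distinguished variables $p_1,\dots,p_n$ of slot 1 form a Boolean assignment with $\mathrm{sat}(p)\ge\kappa$.

*Proof.* **The slots.** Let $\Delta_N=\Delta_{N-1}=1$ and $\Delta_j=\Delta_{j+1}+\Delta_{j+2}$. Choose $N$, of polynomial size, such that $\Delta_1>\max U$. Slot $j$ stores a string $Y_j$ and a flag $f_j$. Its output is $X_j=Y_j$ if $f_j=1$, and $X_j=X_{j-1}$ otherwise.

The slot *accepts* a string $Y$ if $Y$ is valid and either is final or satisfies $U(Y)\ge U(X_{j-1})+\Delta_j$. For $j\ge N-1$, its *proposal* is $\mathrm{next}(X_{j-1})$. For $j\le N-2$, its proposal is $X_{j+1}$ if that string is final, and $X_{j+2}$ otherwise. We will enforce:

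$$f_j=1\Rightarrow Y_j\text{ is accepted},\qquad f_j=0\Rightarrow\text{the proposal is not accepted}.\tag{1}$$

Under (1), all $X_j$ are valid. Suppose some flag is 0, and take the largest $j$ with $f_j=0$. If $j\ge N-1$, the proposal is accepted by Lemma 3.2. Otherwise $f_{j+1}=f_{j+2}=1$ and $X_j=X_{j-1}$. Then either the proposal is final, or
$$U(X_{j+2})\ge U(X_{j-1})+\Delta_{j+1}+\Delta_{j+2}=U(X_{j-1})+\Delta_j .$$
Again it is accepted, contradicting (1). Hence $f_1=1$. Since $\Delta_1>\max U$, the string $X_1$ is final, and we take $p$ from it.

**Gates.** A node $g$ becomes an OR of literals over nodes of the other kind through the term $\varepsilon^a g\,(2\cdot\#\text{true literals}-1)$. AND gates are analogous. All other terms containing $g$ will have larger level. So in a stable state with Boolean inputs, $g$ has non-zero field and the correct value.

Each bit of $X_j$ is a variable, namely an OR gate of level $a_j+2$. Its inputs are two switches of level $a_j+1$, which compute $Y_{j,i}\wedge f_j$ and $X_{j-1,i}\wedge\neg f_j$.

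**Checks.** Write the acceptance condition of slot $j$ as a constant-depth circuit of $G_j$ NOR gates. The *memory* of the slot consists of variables for the bits of $Y_j$ and for the values of these gates. The flag $f_j$ is also a variable.

A NOR gate is evaluated correctly exactly when one of the following mutually exclusive *patterns* holds: all inputs are 0 and the output is 1; or, for some $i$, input $i$ is the first input equal to 1 and the output is 0. For the output gate we keep only the first pattern. Introduce a switch $e$ for each pattern, and let the affine function $\mathrm{dist}_e$ count the violated conditions of that pattern. Add the term
$$\varepsilon^{a_j}\Big[\sum_e e\,(2f_j-3\,\mathrm{dist}_e)-(2G_j-1)f_j\Big].$$

**Drive.** For every memory variable or pattern switch $g$, let $\hat g$ be its value when the acceptance circuit is evaluated correctly on the proposal. The values $\hat g$ are constant-depth functions of $X_{j-1},X_{j+1},X_{j+2}$.

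Compute them by gates whose levels increase with depth from $a_j+9$ to at most $a_j+D-4$. Insert copy gates so that the kinds alternate and $\hat g$ is of the kind opposite to $g$. This fixes $D$. Add the terms $\varepsilon^{a_j+D-3}g\,(2\hat g-1)$.

The bits of $X_j$ are read only at levels between $a_j+3$ and $a_j+D$. This gives property 1 and the level condition for all gates.

**Stable states.** The field of a variable depends only on switches, and we claim it is never zero. For gates and flags, the leading coefficient is odd. For a memory variable, the drive contributes $\pm\varepsilon^{a_j+D-3}$ and all other contributions are multiples of $\varepsilon^{a_j+1}$. So all nodes are Boolean and all gates are correct. A pattern switch can be on only if $\mathrm{dist}_e=0$.

If $f_j=1$, then $\sum_e e\ge G_j$. Every gate therefore has a matching pattern, and $Y_j$ is accepted.

Suppose that $f_j=0$ and the proposal is accepted. Pattern switches with $\hat e=0$ have negative field and are off. The switches $Y_{j,i}\wedge f_j$ are off as well. So every contribution to the field of a memory variable $g$ points towards $\hat g$, and $g=\hat g$. The $G_j$ switches with $\hat e=1$ then have positive field and are on. This makes the field of $f_j$ positive, a contradiction. Thus (1) holds. □

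### 3.3 The instance transformation

We take $\rho=1$, $\lambda=5/4$ and $\eta=3/7$, and rescale at the end. An example is specified by its *margin* $y\langle\boldsymbol w,\boldsymbol x\rangle$, which is a linear form in $\boldsymbol w$. Three coordinates of $\boldsymbol w$ are called $\theta,\varphi,\omega$. The *constraint* $g$ is the example with margin $\theta+g$. For $\theta=1$ its loss is $\min(1,g^-)$, where $g^\pm=\max(0,\pm g)$.

With an absolute integer constant $C_0$ defined below, put
$$P=cC_0k,\quad\Gamma=2cP,\quad W=\lceil8(1+\Gamma)/\gamma\rceil,\quad\Lambda=4^k,\quad Q=W\Lambda,\quad T=m^k .$$
We choose $k=O(\log c)$ such that
$$k\ge1+8/\gamma,\qquad W\exp\big(-(k-1)\gamma^2/32\big)\le1,\qquad1+\log_2(1+\Gamma)\le\gamma k/4 .\tag{2}$$

**Network examples.** A variable $v$ of slot $j$ gets coordinates $w_{v,a}$ for $a_j-2\le a\le a_N+D$, with intended values $\varepsilon^av$. Likewise there are coordinates $w_{\theta,a}$ for $0\le a\le a_N+D$, where $w_{\theta,0}=\theta$. In (N2), (N3) and the last summand of (R1) below, $\varepsilon^av$ stands for $\varepsilon w_{v,a-1}$, and the constant $\varepsilon^a$ stands for $\varepsilon w_{\theta,a-1}$. We include:

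- **(N1)** for consecutive coordinates of each chain, the two constraints $\pm(w_{\cdot,a}-\varepsilon w_{\cdot,a-1})/3$;
- **(N2)** for $v$ in slot $j$, the constraints $\varepsilon^{a_j-1}v$ and $\varepsilon^{a_j-1}(1-v)$;
- **(N3)** an example with margin $h_e(\boldsymbol v)$ for each switch $e$, and one with margin $\theta/2+h_0(\boldsymbol v)$.

Repeating all clauses of $K$ equally often, and scaling $\kappa$, does not change the network. So we may assume that there are at most $m$ network examples.

Each quantity $u_i,z_l,q_V,\xi_{\tau\alpha}$ introduced next is $B^2$ times a new coordinate of $\boldsymbol w$. All other constants in margins stand for multiples of $\theta$.

**Register examples.** We use quantities $u_0,u_1,\dots,u_n$, and $z_l$ for each literal $l$. Their *intervals* are $[0,2]$ for $u_0$, $[-2,2]$ for the other $u_i$, and $[0,1]$ for $z_l$. For $l=\nu_i$ write $u_l=u_i$ and $p_l=p_i$. For $l=\neg\nu_i$ write $u_l=-u_i$ and $p_l=1-p_i$.

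If $\nu_i$ occurs in $d_i$ clauses, put $M_i=90k\,d_im^{k-1}$. Let $E=361kT$, so that $n+2\sum_iM_i\le E$. Let $s$ be the least even integer with $s\ge4(E+1)/(\gamma m)$. Choose $t\in\{2s\kappa-E-2,\,2s\kappa-E-1\}$ with $t\not\equiv n\pmod 2$. We include:

- **(R1)** for each clause and each of its three satisfying assignments, written as a pair of true literals $l,l'$: $s$ examples with margin $(u_l+u_{l'})/10+\varepsilon^{a_1+D+1}(2p_l+2p_{l'}-3)$;
- **(R2)** $t$ constraints $-u_0/10$, and for each $i\ge1$ one example with margin $1/2+u_i/10$;
- **(R3)** for each literal $l$ of $\nu_i$: $2M_i$ examples with margin $(1-u_l-z_l)/10$, and $M_i$ constraints $(z_l-1)/10$;
- **(R4)** for each $i\ge1$, the constraints $(u_0\pm u_i)/10$, each with multiplicity one more than the number of examples in (R1)–(R3) containing $u_i$;
- **(R5)** for each of these quantities $x$, with interval $[x_-,x_+]$, the constraints $(x-x_-)/20$ and $(x_+-x)/20$, each with multiplicity one more than twice the number of examples in (R1)–(R4) containing $x$.

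**Test examples.** We use a quantity $q_V$ for each non-empty set $V$ of at most $2k$ Boolean variables, and put $q_\emptyset=\theta$. Let $\tilde{\mathbb E}$ be the linear map on multilinear polynomials that sends $\prod_{\nu\in V}\nu$ to $q_V$. Products are reduced by $\nu^2=\nu$.

Consider a tuple $\tau\in K^k$ and values $\alpha\in\{0,1\}^{2k}$ for its $2k$ variable occurrences. They determine literals $l_1,\dots,l_{2k}$. Let $\mathbb 1_{\tau\alpha}$ be the polynomial indicating that all of them are true, and define
$$\pi_{\tau\alpha}=\tilde{\mathbb E}[\mathbb 1_{\tau\alpha}],\qquad\psi_{\tau\alpha}=1-\sum_{j=1}^{2k}(1-z_{l_j}).$$
Call $\alpha$ *poor* if it satisfies less than a fraction $\kappa/m-\gamma/2$ of the clauses of $\tau$. Put $W_{\tau\alpha}=W$ for poor $\alpha$, and $W_{\tau\alpha}=1$ otherwise. Each pair $(\tau,\alpha)$ gets a quantity $\xi_{\tau\alpha}$ and, omitting indices:

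- **(T1)** $W_{\tau\alpha}$ constraints $-\Lambda\xi$;
- **(T2)** $3W_{\tau\alpha}$ constraints $\Lambda\xi/2-\psi$;
- **(T3)** $Q$ constraints $\pi$ and $Q$ constraints $\xi-\pi$;
- **(T4)** the constraints $\varepsilon^3\pi$, $\varepsilon^3(\xi-\pi)$ and $-\varepsilon^3\xi$, and two constraints $\varepsilon^3(\xi-\psi)$.

**Scale examples.** There are $O(kT)$ network and register examples, with an absolute implied constant. Choose $C_0$ so that their number is at most $C_0kT-2T-6$. Put
$$A=2kT\big(C_0k+P+\Lambda(4W+2Q+5)\big).$$
We include:

- **(S1)** three examples with margins $\varepsilon\omega$, $\varepsilon\omega$ and $-\varepsilon\omega$;
- **(S2)** $PT$ examples with margin $0$;
- **(S3)** $3A$ examples with margin $4\varphi/3$, and as many examples with margin $\theta$ as bring the total to $\ell_0=14A$.

There are between $10A$ and $11A$ examples of the last kind. Outside (S3) there are at most $A/(2k)$ examples, and their coefficients of $\theta$ lie in $[0,2k]$. These coefficients therefore sum to at most $A$. We set $\beta=PT/\ell_0$, which depends only on $c$ and lies in the range stated in Theorem 2.3.

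Let the integer $Z$ bound $A$, the dimension, and the sum of the absolute integer coefficients of all monomials with a level in (N2), (N3) and (R1). It does not depend on $B$, and we set $B=100Z^3$.

Finally, we repeat the whole sample until $2\lambda r/\ell\le1/\ell_0$. Polynomially many repetitions in $B$ suffice, because $r/\ell$ decays with the square root of their number. Repetition changes neither $R_S$ nor the CCCP points, so the analysis refers to a single copy.

### 3.4 The solution transformation

Given $\boldsymbol w$, replace $\theta$ by 1. For each tuple $\tau'$ of fewer than $k$ clauses and all values $\alpha'$ for its occurrences, define an assignment $\sigma(\tau',\alpha')$ by
$$\nu_i=1\iff\tilde{\mathbb E}[\mathbb 1_{\tau'\alpha'}\nu_i]\ge\tilde{\mathbb E}[\mathbb 1_{\tau'\alpha'}(1-\nu_i)] .$$
Take the best of these at most $k(4m)^k$ assignments and decode it by Lemma 3.2.

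**Lemma 3.4.** If $\theta=1$ and the examples (T1) and (T3) have total loss at most $\Gamma T$, then some $\sigma(\tau',\alpha')$ satisfies at least $\kappa-\gamma m$ clauses.

*Proof.* For $\tau=(C_1,\dots,C_k)$, let $Qn_\tau$ be the loss of its examples (T3). Let $L_\tau$ be one plus the loss of its examples (T1) and (T3). The mean of $L_\tau$ is at most $1+\Gamma$.

For each shorter tuple $\tau'$, fix a probability distribution $\mathcal D_{\tau'}$ that is closest in $\ell_1$ to $(\tilde{\mathbb E}[\mathbb 1_{\tau'\alpha'}])_{\alpha'}$. Let $g_\tau$ be the probability that $\sigma(\tau_{<j},\alpha')$ satisfies $C_j$, where $j$ is uniform in $\{1,\dots,k\}$ and $\alpha'\sim\mathcal D_{\tau_{<j}}$. We claim that
$$g_\tau\ge\frac\kappa m-\frac\gamma2-\frac{2L_\tau}W-\frac{1+\log_2L_\tau}k .\tag{3}$$
If $n_\tau\ge1$, the right side is negative. So assume $n_\tau<1$. Then $n_\tau=\sum_\alpha\big(\pi_{\tau\alpha}^-+(\pi_{\tau\alpha}-\xi_{\tau\alpha})^+\big)$.

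Since $\sum_\alpha\pi_{\tau\alpha}=1$, normalizing the positive parts gives a distribution $\hat\pi\le\pi_\tau^+$ with $\|\hat\pi-\pi_\tau\|_1\le2n_\tau$. Put $b_\alpha=\min(1,\Lambda\hat\pi_\alpha)$. Because $Q=W\Lambda$,
$$\sum_\alpha W_{\tau\alpha}b_\alpha\le\sum_\alpha W_{\tau\alpha}\min(1,\Lambda\xi_{\tau\alpha}^+)+Qn_\tau\le L_\tau .$$
Hence the poor $\alpha$ have probability at most $L_\tau/W$ under $\hat\pi$. Gibbs' inequality bounds the entropy:
$$\mathrm H(\hat\pi)\le\log_2\sum_\alpha b_\alpha+\sum_\alpha\hat\pi_\alpha\log_2\frac1{b_\alpha}\le\log_2L_\tau+1 ,$$
since each of the $\Lambda$ summands of the last sum is at most $1/\Lambda$.

Draw $\alpha=(\alpha_1,\dots,\alpha_k)\sim\hat\pi$, where $\alpha_j$ holds the two values for $C_j$. The best predictor of one of these values from $\alpha_{<j}$ errs with probability at most $\frac12\mathrm H(\alpha_j\mid\alpha_{<j})$. The assignment $\sigma(\tau_{<j},\alpha_{<j})$ is this predictor with $\pi_\tau$ in place of $\hat\pi$, so its error is larger by at most $2n_\tau$. Thus it disagrees with $\alpha_j$ with probability at most $\mathrm H(\alpha_j\mid\alpha_{<j})+4n_\tau$.

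The law of $\alpha_{<j}$ is within $4n_\tau$ of $\mathcal D_{\tau_{<j}}$ in $\ell_1$. Exchanging the two changes probabilities by at most $2n_\tau$. Averaging over $j$ and using the chain rule gives
$$g_\tau\ge\frac\kappa m-\frac\gamma2-\frac{L_\tau}W-\frac{\mathrm H(\hat\pi)}k-6n_\tau .$$
As $6n_\tau\le6L_\tau/Q\le L_\tau/W$, this proves (3).

By Jensen's inequality, (2) and the choice of $W$, the mean of $g_\tau$ is at least $\kappa/m-\gamma$. For uniform $\tau$, the clause $C_j$ is independent of $(\tau_{<j},\alpha')$. So this mean is an average of the numbers $\mathrm{sat}(\sigma(\tau',\alpha'))/m$. □

### 3.5 Analysis of the reduction

In the next four lemmas, $\boldsymbol w$ is a CCCP point of either problem. We write $\boldsymbol w'$ for its coordinates other than $\theta$ and $\varphi$.

The *slope* of an example along a direction is the one-sided derivative of its majorant. If the margin changes at rate $\dot m$, the slope is $-\dot m$ for a margin in $[0,1)$, it is $\max(0,-\dot m)$ for margin 1, and it is $0$ otherwise. So the slope is at most $|\dot m|$. It is non-positive if $\dot m\ge0$, and also if we move straight towards a point where the margin is at least 1.

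**Lemma 3.5.** We have $\theta=1$, $\|\boldsymbol w'\|\le1$ and $|\omega|\le\varepsilon$. There is $\mu\in(A,12A]$ such that, in every direction, the slopes of the examples and of the *penalty* $\frac\mu2\|\boldsymbol w\|^2$ have non-negative sum. Moreover, $\|\boldsymbol w\|=5/4$ and $\varphi\ge0$ for Min-MB-Linear, and $\varphi=2/3$ for the SVM.

*Proof.* The optimality conditions of the convex majorant give $\mu\ge0$ with the stated slope property, and
$$\mu\boldsymbol w=\sum_i\vartheta_i\,y_i\boldsymbol x_i .\tag{4}$$
Here $\vartheta_i\in[0,1]$ equals 1 for margins in $[0,1)$ and 0 for margins outside $[0,1]$. For the SVM, $\mu=6A$. For Min-MB-Linear, $\mu>0$ implies $\|\boldsymbol w\|=5/4$.

For Min-MB-Linear we have $|\varepsilon\omega|<1$, so the $\omega$-component of the right side of (4) is $2\varepsilon$, $\varepsilon$ or $-\varepsilon$. Hence $\mu>0$ and $\omega\ne0$.

In both problems, all coefficients of $\theta$ and $\varphi$ are non-negative. So $\theta,\varphi\ge0$ and $\mu\varphi\le4A$. Multiplying the remaining components of (4) by $\boldsymbol w'$ gives $\mu\|\boldsymbol w'\|^2\le A$, because each example outside (S3) contributes at most 1.

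If $\theta<1$, then $\mu\theta\ge10A$, so $\mu>10A$. This is impossible for the SVM. For Min-MB-Linear it gives $\|\boldsymbol w\|^2<1+0.16+0.1<25/16$, which is also impossible. So $\theta\ge1$.

It follows that $\varphi<3/4$: for the SVM from $\mu\varphi\le4A$, and for Min-MB-Linear from the norm and $\omega\ne0$. Thus $\mu\varphi=4A$ and $\mu>A$. If $\theta>1$, then (4) would give $\mu\theta\le A$. Hence $\theta=1$ and $\mu\le12A$. The remaining claims follow from $\mu\|\boldsymbol w'\|^2\le A$ and $\mu|\omega|\le2\varepsilon$. □

From now on we exclude a configuration by exhibiting a direction of negative total slope.

**Lemma 3.6.** We have $w_{\theta,a}=\varepsilon^a$ and $w_{v,a}=\varepsilon^av$ with $v\in[0,1]$. The vector $p$ is Boolean and $\mathrm{sat}(p)\ge\kappa$.

*Proof.* If $w_{\cdot,a}\ne\varepsilon w_{\cdot,a-1}$, move the former towards the latter at unit speed. The corresponding pair in (N1) has slope $-1/3$. All other examples contribute at most $(Z+1)\varepsilon$. The penalty contributes at most $\mu\varepsilon$, because $|\varepsilon w_{\cdot,a-1}|\le\varepsilon$. The sum is negative. So all chains are exact, which defines real numbers $v$.

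The network forms in (N2) and (N3) have absolute value at most $Z\varepsilon<1/2$. Set $e=1$ exactly when $h_e(\boldsymbol v)\ge0$. Now move a variable $v$ of slot $j$ at unit speed, together with its whole chain.

If $v\notin[0,1]$, move it inwards. Then (N2) has slope $-\varepsilon^{a_j-1}$, the other examples contribute at most $Z\varepsilon^{a_j}$, and the penalty decreases. Hence $v\in[0,1]$.

A non-zero field of $v$ has absolute value at least $\varepsilon^{a_j+D}$. Suppose $v$ could move within $[0,1]$ in the direction of its field. Then (N3) would have slope at most $-\varepsilon^{a_j+D}$. The examples (R1) contribute at most $Z\varepsilon^{a_j+D+1}$. The penalty contributes at most $2\mu\varepsilon^{2a_j-4}\le2\mu\varepsilon^{a_j+D+1}$. The sum would be negative. So the state is stable, and Lemma 3.3 applies. □

**Lemma 3.7.** All $\xi_{\tau\alpha}$ are non-negative, and all register quantities lie in their intervals. There is an assignment $\sigma$ such that each $z_l$ is the truth value of $l$ under $\sigma$. If $\sigma_\tau$ denotes the values that $\sigma$ gives to $\tau$, then $\sum_\tau W_{\tau\sigma_\tau}\le2T$.

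*Proof.* **Intervals.** Raising a negative $\xi_{\tau\alpha}$, or lowering a $z_l>1$, gives no example a positive slope and decreases the penalty. So $\xi\ge0$ and $z\le1$.

Now move all register quantities that lie outside their intervals inwards, simultaneously and at unit speed. If $z_l<0$, every $\psi$ containing it is negative. So the test examples have slope zero.

Every margin in (R1)–(R4) has the form $b+(\pm x\pm x')/10$ or $b\pm x/10$, with $b\in[-0.1,1]$. Suppose such an example has non-zero slope. Then the signed sum of its quantities has absolute value at most 11.

- If only one of its quantities moves, that quantity has absolute value at most 13.
- If both move, the two signed summands have equal signs, since otherwise the rate would be zero. Then both have absolute value at most 11.

In either case, the violated constraints (R5) of the moving quantities have margins in $(0,1)$. By the choice of multiplicities, (R5) outweighs (R1)–(R4). The penalty strictly decreases if anything moves. So no quantity lies outside its interval. By the multiplicities in (R4), lowering $|u_i|$ then excludes $|u_i|>u_0$.

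**The register.** Keep $z$ fixed and move within the polytope $|u_i|\le u_0\le2$. The examples have total slope
$$\tfrac1{10}\Big(t\,\dot u_0-\sum_{i\ge1}\chi_i\dot u_i\Big),\qquad\chi_i=1+s\,o_i+o_i' .$$
Here $o_i$ is the signed number of occurrences of $\nu_i$ in the pairs $(l,l')$ whose examples (R1) have non-negative margin. The term $o_i'\in\{0,\pm2M_i\}$ comes from (R3). At speeds at most 1, the slope of the penalty is below $\varepsilon^3$.

Each $\chi_i$ is odd, so $u_i=u_0\operatorname{sgn}\chi_i$. By parity, $\|\chi\|_1\ne t$. Moving along the ray $u_i=u_0\operatorname{sgn}\chi_i$ shows that $u_0=2$ if $\|\chi\|_1>t$, and $u_0=0$ otherwise.

If $u_0=0$, the pairs with non-negative margin are exactly those made true by $p$. Then
$$\|\chi\|_1\ge\sum_i\chi_i(2p_i-1)\ge2s\kappa-E>t,$$
a contradiction. So $u_0=2$ and $\|\chi\|_1>t$.

Let $\sigma_i=1$ exactly when $\chi_i>0$. A pair contributes at most 2 to $\sum_io_i(2\sigma_i-1)$ if $\sigma$ makes it true, and at most 0 otherwise. Hence $t<\|\chi\|_1\le2s\,\mathrm{sat}(\sigma)+E$, and
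$$\mathrm{sat}(\sigma)\ge\kappa-(E+1)/s\ge\kappa-\gamma m/4 .$$

Fix one entry of $\tau$ and draw the others uniformly. If $\sigma_\tau$ is poor, then the satisfied fraction of these $k-1$ clauses is at least $\gamma/8$ below its mean. Hoeffding's inequality and (2) give
$$\mathbb E\big[W_{\tau\sigma_\tau}\mid C_j=C\big]\le2\quad\text{for all }j\text{ and }C .\tag{5}$$
This implies the last claim of the lemma.

**The quantities $z_l$.** Let $l$ be a literal of $\nu_i$. If $l$ is false under $\sigma$, then $u_l=-2$. Lowering a positive $z_l$ gives (R3) slope $-M_i/10$, and nothing else has positive slope. So $z_l=0$.

If $l$ is true and $z_l<1$, raising $z_l$ gives (R3) slope $-M_i/10=-9kd_im^{k-1}$. A test example containing $z_l$ can have positive slope only if $\psi_{\tau\alpha}\ge0$. Since $z_l<1$ and $z$ vanishes on false literals, this forces $\alpha=\sigma_\tau$. Each occurrence of $\nu_i$ in $\tau$ therefore contributes at most $4W_{\tau\sigma_\tau}$. By (5), these contributions sum to at most $8kd_im^{k-1}$. The penalty contributes less than 1, so the total is negative. Hence $z_l=1$. □

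**Lemma 3.8.** The test examples have total loss at most $2T+1$, and $\|\boldsymbol w'\|^2\le2Z\varepsilon^2$.

*Proof.* Call the pairs $(\tau,\sigma_\tau)$ *selected*. They have $\psi=1$, and all other pairs have $\psi\le0$. Since $\|\boldsymbol w'\|\le1$, every margin in (T4) is within $(\Lambda+1)\varepsilon$ of 1.

Suppose a selected pair has $\xi<1$, and raise $\xi$. The examples (T1) have positive slope only if $\Lambda\xi\le1$, and then (T2) outweighs them. The examples (T3) have non-positive slope. The examples (T4) have slope at most $-\varepsilon^3$, which outweighs the penalty slope of at most $\mu\varepsilon^4$. Hence $\xi\ge1$ for all selected pairs.

Let $\tilde{\boldsymbol w}$ collect the coordinates of the quantities $q$ and $\xi$. Let $\tilde{\boldsymbol w}^\circ$ be the point where $q_V=\prod_{\nu_i\in V}\sigma_i$ and $\xi$ is the indicator of the selected pairs. At this point $\pi=\xi$. Move in the direction $\tilde{\boldsymbol w}^\circ-\tilde{\boldsymbol w}$.

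At the target, all test examples have margin at least 1, except for the constraints $-\Lambda\xi$ and $-\varepsilon^3\xi$ of selected pairs. The former currently have negative margin, and the margins of the latter do not decrease. So no example has positive slope. Put
$$\Theta=\sum_{\tau,\alpha}\big(\pi_{\tau\alpha}^-+(\pi_{\tau\alpha}-\xi_{\tau\alpha})^+\big)+\sum_{\text{unselected}}\xi_{\tau\alpha}.$$
The examples (T4) have slope at most $-\varepsilon^3\Theta$. Therefore
$$0\le\varepsilon^3\Theta\le\mu\langle\tilde{\boldsymbol w},\tilde{\boldsymbol w}^\circ-\tilde{\boldsymbol w}\rangle .$$
This gives $\|\tilde{\boldsymbol w}\|^2\le\|\tilde{\boldsymbol w}^\circ\|^2\le Z\varepsilon^4$ and $\Theta\le12Z^2\varepsilon$.

The selected examples (T1) lose at most $2T$. The other examples (T1) and the examples (T3) lose at most $Q\Theta\le0.12$. The examples (T2) lose nothing, and (T4) lose at most $Z(\Lambda+1)\varepsilon\le0.02$. By Lemmas 3.5–3.7, all coordinates of $\boldsymbol w'$ outside $\tilde{\boldsymbol w}$ have absolute value at most $\varepsilon$. This gives the bound on $\|\boldsymbol w'\|$. □

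We can now prove the main result.

*Proof of Theorem 2.3.* Let $\boldsymbol w$ be a CCCP point. Every example loses at most 1. By Lemma 3.8 and the choice of $C_0$, the examples outside (S3) lose at most $PT+C_0kT-2$.

For Min-MB-Linear, $\varphi^2=9/16-\|\boldsymbol w'\|^2$. So (S3) loses at most $\frac{16}3A\|\boldsymbol w'\|^2\le1$. Adding the complexity term gives
$$\ell_0F(\boldsymbol w)\le PT+C_0kT=(1+1/c)\,\ell_0\beta .$$
For the SVM, (S3) and the regularizer contribute $14A/3+3A\|\boldsymbol w'\|^2\le\ell_0/3+1$ to $\ell_0J$. This gives the same bound for $J-\frac13$.

Now let $\boldsymbol w$ be any feasible point. Let $L^\circ$ be the loss of the examples outside (S3) after $\theta$ is replaced by 1. The replacement changes their loss by at most $A\min(1,|\theta-1|)$.

For Min-MB-Linear, (S3) loses at least this amount. This is clear for $\theta\le1$. For $\theta>1$ it follows from $\theta+\frac34\varphi\le\frac{25}{16}$, which gives $\frac43\varphi\le1-\frac{16}9(\theta-1)$. Hence $\ell_0F\ge L^\circ$. For the SVM, the inequalities
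$$10\Phi(\theta)+3\theta^2\ge3+\min(1,|\theta-1|),\qquad3\Phi(4\varphi/3)+3\varphi^2\ge5/3$$
give $\ell_0(J-\frac13)\ge L^\circ$.

By (S2) we have $L^\circ\ge PT$, which completes (a). Under the hypothesis of (b), $L^\circ\le2cPT=\Gamma T$. Lemmas 3.4 and 3.2 then yield a solution of $I$.

All sizes are $|I|^{O(k)}$. All input entries are multiples of $1/(60B^3)$ of magnitude at most $B^3$. Multiply the inputs by $60B^3$, multiply $\lambda$ by $\rho/(60B^3)$, and multiply $\eta$ by $(60B^3/\rho)^2$. This only rescales $\boldsymbol w$, and gives integer inputs for any $\rho$. □

## 4 QUANTITATIVE ANALYSIS

For fixed $c$, the hard instances lie in the range where the margin bound is informative. At every local minimum, $F\le3/(8c)$. Further repetitions of the sample make the confidence term smaller than $\beta/c$ once $\ell\ge\frac92(c/\beta)^2\log(2/\delta)$. The normalized margin $\rho/(\lambda\max_i\|\boldsymbol x_i\|)$ is at least inverse polynomial. The gap between the worst local minimum and the hardness threshold exceeds the constant $c\beta$, so it does not vanish as the sample grows.

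*Proof of Corollary 2.4.* A global minimum is a CCCP point, so $\beta\le\min F\le2\beta$. The instances are therefore $c$-benign, and a $c$-approximation meets the hypothesis of Theorem 2.3(b). This proves (i).

For (ii), apply the theorem with $\log_2c=\lceil(\log_2|I|)^b\rceil$ for a constant $b>1/\delta$. The reduction takes quasi-polynomial time, and $\log_2\ell=O((\log|I|)^{b+1})$. Since $(b+1)(1-\delta)<b$, this $c$ exceeds $2^{(\log_2\ell)^{1-\delta}}$ for large $|I|$.

In (iii), hardness follows from $(1+1/c)\beta+c\beta\le2c\beta$. For the converse, it suffices to place the search for a CCCP point of $J$ in PLS.

For a set $O$ of examples, let $J_O$ be the majorant that uses $\max(1,t)$ on $O$ and $\max(0,1-t)$ elsewhere. Its minimizer $\boldsymbol w_O$ is rational and computable in polynomial time (Kozlov et al., 1980). The minima have polynomial bit length, so they can be encoded as integers in an order-preserving way.

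Let the successor $O'$ consist of the examples with negative margin at $\boldsymbol w_O$. Then
$$\min J_{O'}\le J_{O'}(\boldsymbol w_O)=J(\boldsymbol w_O)\le\min J_O .$$
If the minimum does not decrease, $\boldsymbol w_O$ minimizes $J_{O'}$ and is a CCCP point. □

## 5 DISCUSSION AND CONCLUSION

For linear classification with the ramp loss, bad local minima are not the only obstacle to efficient training. All local minima can be nearly optimal while, unless PLS is tractable, no efficient algorithm comes within a constant factor of the margin bound they attain. An argument in favor of a local heuristic must therefore also control how fast the heuristic progresses. Stopping when an iteration gains little does not help, because the result applies to every polynomial-time stopping rule.

The result has limits. It is a worst-case statement about a specially built sample. The local minima are optimal up to a factor $1+1/c$, not exactly. This factor is obtained with the constant-loss examples (S2), although the gap to the worst local minimum does not depend on them. The gap concerns the objective and not the 0-1 error, the constant $\beta$ is small, and for the SVM the gap is only additive.

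It remains open whether every local minimum can have a bound close to 0 while reaching a bound noticeably below $1/2$ is PLS-hard.
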